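# The breakdown point of dynamic factor models

Claude

*Autonomous unpublished manuscript*

**Abstract:** An outlier lying in the span of the factor loadings cannot be separated from the common component by a cross-sectional projection. Only the dynamics can separate the two. For every one-sided Gaussian dynamic factor model with $r$ static factors and $q$ shocks, we find the largest fraction of randomly located dates that may be contaminated while the factors remain exactly recoverable. This breakdown point is a minimum of rank ratios over polynomial matrices. It is either zero or at least $1/(q+1)$, and for a single shock it equals $1-1/n$, where $n$ is the number of impulse responses that are linearly independent over the rational functions. The result follows from an exact formula that reduces the interpolation error of any purely nondeterministic Gaussian vector process to that of a finite moving average. When the outlier sizes have bounded densities, the same threshold is attained without knowledge of the dates or of the filter.

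## Contents

1. Introduction
2. The model and the contamination scheme
3. Outliers within the factor space
4. Breakdown point of some models
5. Identification of dates and estimation of sizes
6. Conclusions

Appendix A: Proofs

## 1. Introduction

Dynamic factor models summarize a large panel of time series by a few common shocks. In the general formulation of (9) the shocks are loaded through one-sided square summable filters of no prescribed parametric form. When there are fewer shocks than static factors, the factors have a singular spectral density and obey exact dynamic relations. Such relations were studied for rational filters by (1).

Baragona and Battaglia (3) proposed to reveal outliers by projecting the data off the loading space. They observed that an outlier inside that space is invisible to the projection. They estimated it by interpolating the factors, and found the estimates rather variable. Robust estimation of the general model was taken up by (16), and robust estimation of the loading space recently by (6). We address the question left behind by the projection method: when, and at how many dates, can outliers be separated from the factors themselves?

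Several literatures bear on this question. Classical interpolation theory (11) treats finitely many missing dates. Scalar spectra vanishing on a set of positive measure were treated by (4), for specially constructed sets of dates. For a known state space model with randomly located corruptions, (7) bound the excess risk over an oracle smoother. Corrupted dates are corrected by (18) in signals whose Hankel matrix has low rank. The closest results concern convolutional codes with $q$ inputs and $r$ outputs. Suitably designed filters correct a fraction $1-q/r$ of erasures in every sliding window (15), and randomly drawn filters of infinite memory are reliable under random erasures (14). In time series analysis, however, the filter is given and cannot be designed.

We give the answer for every filter $\psi$. Let $Z(\lambda)$ project off the columns of $\psi(e^{-i\lambda})$; this is the dynamic version of the projection in (3). Then the breakdown point is

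$$\varepsilon^*=\min_P\frac{\operatorname{rank}ZP}{\operatorname{rank}P},$$

where $P$ runs over the nonzero polynomial matrices. For instance, the pair $(u_t,\varphi(B)u_t)$ has breakdown point $0$ if $\varphi$ is rational, and $1/2$ for *every* other $\varphi$. The term breakdown refers here to the loss of exact recovery, and not to unbounded bias.

The paper is arranged as follows. Section 2 sets out the model. The error formula and the breakdown point are given in Section 3 and evaluated in Section 4. Section 5 deals with unknown dates and an unknown filter, and Section 6 draws conclusions. Appendix A contains the proofs.

## 2. The model and the contamination scheme

Let the observed $N$-component series be

$$y_t=Af_t+\omega_t\Delta_t+\eta_t,\qquad f_t=\psi(B)u_t=\sum_{j\ge0}\psi_ju_{t-j}. \tag{2.1}$$

Here $A$ is $N\times r$ of rank $r$, $B$ is the back-shift operator and $\eta_t$ is idiosyncratic. The binary series $\Delta=\{\Delta_t\}$, called the *pattern*, marks the outlier dates. Each outlier has its own size $\omega_t$. Multiplication by $G=(A'A)^{-1}A'$ gives

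$$x_t=Gy_t=f_t+c_t\Delta_t+e_t, \tag{2.2}$$

where $c_t=G\omega_t$ is the part of the outlier within the factors and $e_t=G\eta_t$. We use the following assumptions.

1. The $u_t$ are independent $N(0,I_q)$ vectors. The real $r\times q$ matrix $\psi(z)=\sum\psi_jz^j$ has square summable coefficients and rank $q\ge1$.
2. $\Delta$ is stationary and independent of $\{u_t\}$, with rate $\varepsilon=\mathbb P(\Delta_t=1)$. Its remote past $\bigcap_k\sigma(\Delta_t:t<-k)$ is trivial.
3. The laws of the $c_t$ are tight, uniformly in $t$ and in the sample size $T$. There is a constant $C_0$ such that, for each finite set $I$ of dates, $(c_t)_{t\in I}$ has a conditional density given $\{u_t\}$ bounded by $C_0^{|I|}$.
4. $\sigma_T^2=T^{-1}\sum_{t=0}^{T-1}\mathbb E\|e_t\|^2\to0$.

The rank of a matrix of power series is the largest order of a minor that is not identically zero. By the Wold decomposition, Assumption 1 covers every nonzero centered purely nondeterministic Gaussian stationary process. Assumption 2 covers independent dates, aperiodic irreducible Markov patches and all strongly mixing patterns.

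Assumptions 3 and 4 are needed only in Section 5. The former requires no moments. It allows sizes that depend on the factors in any way, provided that they are tight and include some independent continuous noise. The latter holds if $N\to\infty$ with $T$, the smallest eigenvalue of $A'A$ diverges, and the covariance matrix of $\eta_t$ has bounded norm.

The matrix $A$ need not be known. Any nonrandom weights $G$, such as group averages, may be used if $GA$ has a nonsingular limit and $\mathbb E\|G\eta_t\|^2\to0$. The limit is absorbed into $\psi$, which changes none of the quantities $D$ and $\varepsilon^*$ defined below.

## 3. Outliers within the factor space

Suppose first that the dates are known and $e_t=0$. With unrestricted sizes, only the clean dates $S=\{t:\Delta_t=0\}$ can be relied on. Put

$$D(\psi)=\mathbb E\big\|u_0-\mathbb E(u_0\mid\Delta;\ f_t,\,t\in S)\big\|^2 .$$

The shocks, and with them the factors and all the sizes, are exactly recoverable when $D(\psi)=0$.

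Call a real polynomial $r\times p$ matrix $P$ of rank $p$ a *patch matrix*. Its columns are $p$ independent shapes of finite outlier patches. Define

$$\kappa(P)=\operatorname{rank}[\psi\ \ P]-q .$$

The minors of $[\psi\ P]$ belong to the Nevanlinna class, so a nonzero minor is nonzero almost everywhere on the unit circle. Hence $\kappa(P)$ is the rank of $Z(\lambda)P(e^{-i\lambda})$ for almost every $\lambda$. It counts the shapes that remain visible after dynamic projection.

Let $D(P)$ be the error defined above for the finite moving average with filter $P$, under the same pattern. The empty matrix is allowed, with $p=\kappa(P)=D(P)=0$.

**Theorem 3.1.** *Under Assumptions 1 and 2,*

$$D(\psi)=\max_P\{D(P)-\kappa(P)\}, \tag{3.1}$$

*where the maximum is over all patch matrices and is attained.*

See Appendix A.2 for the proof. That each $P$ gives a lower bound is a dimension count. The content of the theorem is that nothing else obstructs recovery, whatever the coefficients of $\psi$ may be. The proof isolates the subspace responsible for the loss of information and shows by zero-one laws that it is nonrandom. Its $n\times n$ Hankel matrices are then shown to have rank $o(n)$, which forces it to be rational.

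The dependence on the law of the pattern disappears in the worst case.

**Theorem 3.2.** *Let Assumption 1 hold and $0<\varepsilon<1$. The supremum of $D(\psi)$ over the patterns of rate $\varepsilon$ that satisfy Assumption 2 is*

$$\max_P\{\varepsilon p-\kappa(P)\}. \tag{3.2}$$

*Therefore $D(\psi)=0$ for every such pattern if and only if*

$$\varepsilon\le\varepsilon^*=\min_{P:\,p\ge1}\frac{\kappa(P)}{p}. \tag{3.3}$$

*If $\varepsilon>\varepsilon^*$, then $D(\psi)>0$ for some two-state Markov pattern.*

This is proved in Appendix A.3.

The condition on the remote past cannot be dropped. Take $\psi=(1,\varphi(z^n))'$ with $\varphi$ not rational, so that $\varepsilon^*=1/2$ by Theorem 4.1 below. Contaminating one randomly chosen residue class modulo $n$ has rate $1/n$, yet it destroys all the shocks in that class.

## 4. Breakdown point of some models

Formula (3.3) can take only finitely many values, and it is often easy to evaluate.

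**Theorem 4.1.** *Let Assumption 1 hold.*

*(a) If some nonzero polynomial vector $P$ has $\kappa(P)=0$, then $\varepsilon^*=0$, and $D(\psi)>0$ for independent dates of any positive rate. Otherwise*

$$\frac1{q+1}\le\varepsilon^*\le1-\frac qr .$$

*(b) If $q=1$, then $\varepsilon^*=1-1/n$, where $n$ is the dimension of the span of the entries of $\psi$ over the rational functions.*

*(c) If the $q\times q$ minors of $\psi$ are linearly independent over the rational functions, then $\varepsilon^*=1-q/r$. Moreover, for every pattern satisfying Assumption 2,*

$$D(\psi)=\{q-r(1-\varepsilon)\}_+ .$$

The proof is given in Appendix A.4. By part (a), either some finite patch of outliers is invisible to the dynamic projection, or a fraction $1/(q+1)$ of all dates may be lost without harm. By part (c) with $r=q+1$, this constant is the best possible.

Table 1 lists some examples. In the second row $u_0$ is lost exactly when dates 0 and 1 are both contaminated. The other rows follow from part (c). For the fourth row, nonzero polynomial multiples of different entries have different orders at $z=1$. For the fifth, the minors are sums of exponentials whose exponents are all distinct.

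TABLE 1
*Breakdown point, and error under independent dates*

| Filter | $\varepsilon^*$ | $D(\psi)$ |
|---|---|---|
| any $\psi$ with $r=q$ | $0$ | $q\varepsilon$ |
| $(1,z)'$ | $0$ | $\varepsilon^2$ |
| $(1,\varphi)'$, $\varphi$ not rational | $1/2$ | $(2\varepsilon-1)_+$ |
| $q=1$, entries $(1-z)^{-d_i}$, distinct $d_i\in(-\frac12,\frac12)$ | $1-1/r$ | $\{1-r(1-\varepsilon)\}_+$ |
| entries $e^{a_{ij}z}$, the $a_{ij}$ linearly independent over $\mathbb Q$ | $1-q/r$ | $\{q-r(1-\varepsilon)\}_+$ |

The two models of (3) have $r=q$ and a polynomial filter respectively, so both have breakdown point zero. The same holds for all VARMA factors.

The thresholds are nevertheless relevant to VARMA models of high order. The error $D(\psi)$ is the infimum of the errors of finite interpolators, each of which is continuous in $\psi$ in the $\ell^2$ norm. Hence $\psi^{(n)}\to\psi$ implies $\limsup D(\psi^{(n)})\le D(\psi)$. Approximations of a recoverable model thus have vanishing error.

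## 5. Identification of dates and estimation of sizes

We now observe only $x_0,\dots,x_{T-1}$ from (2.2). The number $q$ is known. The filter, the dates, the rate and the law of the sizes are unknown. Let $M=\{0\le t<T:\Delta_t=1\}$.

Choose a block length $m$, a tolerance $\rho$ and an integer $k$. We take $T$ to be a multiple of $m$, since otherwise fewer than $m$ dates need be discarded. The procedure has three steps.

1. Call a set $I$ of dates *feasible* if there are vectors $g_0,\dots,g_{T-1}\in\mathbb R^r$ whose $T/m$ consecutive blocks span a subspace of $\mathbb R^{rm}$ of dimension at most $qm$, and which satisfy
$$\sum_t\|g_t\|^2\le T/\rho^2,\qquad\sum_{t\notin I}\|x_t-g_t\|^2\le\rho^2T .$$
Let $\hat M$ be a smallest feasible set, with ties broken by a fixed rule, and let $\hat\Delta$ be its indicator.

2. Let $[\cdot]_k$ clip each coordinate to $[-k,k]$. For $|h|\le2k$, let $\hat\Gamma(h)$ be the average of $[x_{t+h}]_k[x_t]_k'$ over the pairs of dates outside $\hat M$, as in (10). An empty average is zero.

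3. For $k\le t<T-k$ let $O=\{s\notin\hat M:|s-t|\le k\}$, and put
$$\hat f_t=\Big[\hat\Gamma_{tO}\big(\hat\Gamma_{OO}+k^{-1}I\big)^{+}[x_O]_k\Big]_k .$$
The matrices are assembled from the $\hat\Gamma(h)$, and $+$ denotes the Moore–Penrose inverse. Put $\hat f_t=0$ at the other dates. Estimate $c_t\Delta_t$ by $x_t-\hat f_t$.

Step 1 is a trimmed principal component analysis of stacked observations. Writing $b_m=\sum_j\min(1,j/m)\|\psi_j\|_F^2$, we require

$$m\to\infty,\qquad m^2/T\to0,\qquad\rho\to0,\qquad(b_m+\sigma_T^2)/\rho^2\to0. \tag{5.1}$$

Such sequences always exist because $b_m\to0$. If $b_m$ and $\sigma_T$ decay at any polynomial rates, then $m\sim T^{1/3}$ and $\rho=1/\log T$ will do.

Call a pattern *subcritical* if, for some $\beta>0$, we still have $D(\psi)=0$ after further dates are marked independently with probability $\beta$. The enlarged pattern satisfies Assumption 2, since two independent processes with trivial remote pasts have a trivial joint remote past. So every pattern with $\varepsilon<\varepsilon^*$ is subcritical.

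**Theorem 5.1.** *Let Assumptions 1–4 and (5.1) hold, and let the pattern be subcritical. Then the fraction $|\hat M\triangle M|/T$ of misclassified dates tends to zero in probability.*

Appendix A.5 contains the proof. The idea that finite-entropy information, such as a set of dates, costs no dimension comes from analog compression and signal separation (17; 13), where the linear map is known and generic.

**Theorem 5.2.** *(a) Under the conditions of Theorem 5.1, if $\mathbb P(\Delta_0=\Delta_h=0)>0$ for every $h$, then*

$$\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\hat f_t-f_t\|^2=0 .$$

*The same holds for the estimates of $c_t\Delta_t$.*

*(b) Let Assumptions 1 and 2 hold with $D(\psi)>0$. There are sizes satisfying Assumption 3 for which the average mean square error of every estimator of the factors is bounded away from zero. This is so even if $\psi$ and $\Delta$ are known and $e_t=0$.*

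See Appendix A.6. Thus $\varepsilon^*$ is also the threshold for consistent separation when neither the dates nor the filter are known.

## 6. Conclusions

The number of outliers that can be separated from the common component is decided by the position of the filter relative to the polynomial matrices. Finite patches are the only obstruction, and they determine the breakdown point exactly. In the models of (3), when outliers occur independently at a positive rate and each has its own size, no estimator recovers their parts within the factors consistently. With sufficiently heterogeneous non-rational responses, a majority of the dates may be contaminated.

Some questions remain open. The search in Step 1 is combinatorial, and we give neither a fast algorithm nor a rate of convergence. For unknown dates our proof uses the density bound in Assumption 3, so the threshold for fully adversarial sizes is not determined here.

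## Appendix A: Proofs

### A.1. Preliminary lemmas

Let $\mathbb K$ be the field of real formal Laurent series $\sum_{t\ge a}\xi_tz^t$. An element of $\mathbb K^r$ is a sequence of vectors that vanishes before some date. For a real-linear subspace $E\subset\mathbb K^r$ put

$$E[a,b)=\{(\xi_a,\dots,\xi_{b-1}):\xi\in E,\ \xi_t=0\text{ for }t<a\},$$

and write $E_n=E[0,n)$ and $\ell_t(E)=\dim E[t,t+1)$. Sorting by the first nonzero date gives

$$\dim E[a,b)=\sum_{a\le t<b}\ell_t(E). \tag{A.1}$$

The *closure* of $E$ consists of the sequences that, for every $b$, agree before $b$ with some element of $E$. Taking the closure does not change the spaces $E[a,b)$, and a closed subspace is determined by them. We write $E\vee F$ for the closure of $E+F$.

**Lemma 1.** *If $E^1\supset E^2\supset\cdots$ are closed, then for given $a,b$ we have $(\bigcap_jE^j)[a,b)=E^j[a,b)$ for all large $j$.*

*Proof.* The finite-dimensional spaces $E^j[a,b)$ stabilize, say at $F_b$. Taking $j$ large for both $b$ and $b+1$ shows that the restriction $F_{b+1}\to F_b$ is onto. So each element of $F_b$ extends to a sequence whose restriction to $[a,b')$ lies in $F_{b'}$ for every $b'$. By closedness this sequence belongs to every $E^j$. □

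Let $\Delta^{(1)}=\Delta,\Delta^{(2)},\dots$ be independent copies of the pattern. A *random space* is a closed subspace $E$ that depends on these copies, has measurable $E[a,b)$, and is shifted when all the copies are shifted. Countable intersections and joins of random spaces are random spaces. Indeed their truncations are monotone limits of finite-dimensional operations, as in Lemma 1 and the proof below. Put

$$d(E)=\mathbb E\,\ell_0(E).$$

This is a dimension per unit time, in the spirit of (8).

**Lemma 2.** *Let $E,F$ be random spaces.*

*(i) $\mathbb E\dim E_n=n\,d(E)$. If $E\subset F$ and $d(E)=d(F)$, then $E=F$ almost surely. Also, $d$ is continuous along increasing joins.*

*(ii) $E_n+F_n$ has expected codimension $o(n)$ in $(E\vee F)_n$, and*

$$d(E\vee F)+d(E\cap F)=d(E)+d(F). \tag{A.2}$$

*(iii) After a permutation of the coordinates, a $\mathbb K$-subspace has the form $V=\{(a,\Phi a):a\in\mathbb K^p\}$, with $\Phi$ a matrix of power series. It is closed, and $d(V)=p$. Conversely, an almost surely constant random space is a $\mathbb K$-subspace.*

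*Proof.* Part (i) follows from (A.1), stationarity and monotone convergence.

For (ii), let $\alpha_k$ be the dimension of the set of values at date 0 of the elements of $E_k\cap F_k$. By Lemma 1, $\alpha_k\downarrow\ell_0(E\cap F)$. Let $\beta_k$ be the dimension of the set of values $(\xi+\zeta)_0$, where $\xi\in E$ and $\zeta\in F$ vanish before $-k$ and $\xi+\zeta$ vanishes before 0. Then $\beta_k\uparrow\ell_0(E\vee F)$. Sorting by the first nonzero date and using stationarity,

$$\mathbb E\dim(E_n\cap F_n)=\sum_{k=1}^n\mathbb E\alpha_k=n\,d(E\cap F)+o(n),$$

$$\mathbb E\dim(E_n+F_n)=\sum_{k=0}^{n-1}\mathbb E\beta_k=n\,d(E\vee F)+o(n).$$

The second line is the codimension claim. Adding the two lines gives (A.2).

For (iii), choose $p=\ell_0(V)$ power series in $V$ whose constant terms form a basis of $V[0,1)$. Removing leading terms one date at a time shows that they span $V$ over $\mathbb K$. Some $p\times p$ block of the matrix they form has an invertible constant term, and is therefore invertible over the power series. Multiplying by its inverse gives the stated form. Conversely, a constant random space is closed and invariant under $z$ and $z^{-1}$, hence under multiplication by $\mathbb K$. □

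Let $R=\psi\mathbb K^q$ and $W=\{\xi\in\mathbb K^r:\xi_t=0\text{ for }t\in S\}$. Define $W^{(i)}$ in the same way from $\Delta^{(i)}$. The next lemma converts mean square error into a dimension of formal series. Its count of innovations is in the spirit of (2).

**Lemma 3.** *$D(\psi)=d(R\cap W)$.*

*Proof.* Let $U=\{a\in\mathbb K^q:\psi a\in W\}$. Since $\psi$ has a left inverse over $\mathbb K$, there is a fixed $k_0$ such that the first nonzero date of $\psi a$ exceeds that of $a$ by between 0 and $k_0$. Hence $|\dim U_n-\dim(R\cap W)_n|\le qk_0$, and $d(U)=d(R\cap W)$.

Fix $\Delta$, and work in the Hilbert space with orthonormal basis $\{u_{js}\}$. Let $H$ be the closed span of the $f_{it}$ with $t\in S$, and $H^n$ that of those with $t\in S$ and $t<n$. By normality and independence,

$$D(\psi)=\mathbb E\sum_j\operatorname{dist}^2(u_{j0},H).$$

Let $D_n$ be the same expression for $H^n$, so that $D_n\downarrow D(\psi)$.

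If $a\in U_n$, the covariance of $\sum_{s=0}^{n-1}a_s'u_s$ with $f_t$ is $(\psi a)_t=0$ for $t\in S$, $t<n$. So this variable is orthogonal to $H^n$, and

$$\sum_{s=0}^{n-1}\sum_j\operatorname{dist}^2(u_{js},H^n)\ge\dim U_n .$$

Taking expectations gives $D_1+\dots+D_n\ge n\,d(U)$. Therefore $D(\psi)\ge d(U)$.

For the reverse inequality, let $H_{(s)}$ consist of the elements of $H$ that involve only shocks dated $s$ or earlier. The spaces $J_s=H_{(s)}\ominus H_{(s-1)}$ are mutually orthogonal. By Lemma 1 there is an $n$ such that the equations $(\psi a)_t=0$, $t\in S\cap[0,n)$, in the unknowns $a_0,\dots,a_{n-1}$, imply $a_0\in U[0,1)$.

If $c\perp U[0,1)$, the functional $c'a_0$ is then a linear combination of these equations. The same combination of the $f_{it}$ is an element of $H$ equal to $c'u_0$ plus terms in earlier shocks. Hence $\dim J_0\ge q-\ell_0(U)$. Writing $\Pi$ for orthogonal projection and using stationarity,

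$$q-D(\psi)\ge\sum_{s,j}\mathbb E\|\Pi_{J_s}u_{j0}\|^2=\sum_{s,j}\mathbb E\|\Pi_{J_0}u_{j,-s}\|^2=\mathbb E\dim J_0\ge q-d(U).\qquad\square$$

### A.2. Proof of Theorem 3.1

Call a $\mathbb K$-subspace *rational* if it equals $P\mathbb K^p$ for a patch matrix $P$. The space $V$ below is an analogue of a cyclic flat of a matroid; see (5) for the role of these flats in rank formulas. The main point is its rationality.

We use Kronecker's theorem (12, chap. I): a power series $\sum g_jz^j$ is rational if $\det(g_{i+j})_{0\le i,j<n}=0$ for all large $n$.

**Lemma 4.** *There are a rational space $V$ and a $\mathbb K$-subspace $R_0\subset R\cap V$ such that, almost surely,*

$$R_0\cap W=R\cap W,\qquad R_0\vee W=V\vee W. \tag{A.3}$$

*Proof. Step 1: construction.* For a $\mathbb K$-subspace $E$ put

$$E^\circ=\bigvee_i(E\cap W^{(i)}).$$

This is a symmetric function of the independent copies. By the Hewitt–Savage zero-one law it is almost surely constant, so it is a $\mathbb K$-subspace of $E$. Clearly $E^\circ\cap W^{(i)}=E\cap W^{(i)}$. Define

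$$R_0=R^\circ,\qquad V=\bigcap_i(R_0\vee W^{(i)}).$$

For the same reason $V$ is a nonrandom $\mathbb K$-subspace, say of dimension $p$. Since $R_0\subset V\subset R_0\vee W$, (A.3) holds.

We have $R\cap W^{(i)}\subset V\cap W^{(i)}$ for each $i$, so $R_0\subset V^\circ\subset V$. Thus $V^\circ$ and $V$ have the same join with $W$. They also have the same intersection with $W$. By (A.2) and Lemma 2(i),

$$V^\circ=V. \tag{A.4}$$

*Step 2: the remote past.* Let $W_{<a}$ consist of the elements of $W$ that vanish from date $a$ onwards. Put

$$Y=\bigcap_{k\ge0}(V\vee W_{<-k}).$$

This is a random space determined by the remote past of $\Delta$, so it is nonrandom. Almost surely $Y\subset V\vee W=R_0\vee W$. Being nonrandom, $Y$ then lies in every $R_0\vee W^{(i)}$, and hence $Y=V$. By Lemma 1 and bounded convergence,

$$\gamma_k=\mathbb E\,\ell_0(V\vee W_{<-k})-p\to0 .$$

By (A.1) and stationarity, the quotient

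$$Q_n=(V\vee W_{<n})[n,2n)\,\big/\,V[n,2n)$$

has expected dimension $\gamma_0+\dots+\gamma_{n-1}=o(n)$.

*Step 3: continuation by zeros.* Let $V_n^0$ be the nonrandom subspace of those $\xi\in V_n$ for which $(\xi,0,\dots,0)\in V_{2n}$. We claim that

$$\dim V_n^0=pn-o(n). \tag{A.5}$$

Let $\xi\in V\cap W$ vanish before 0. Its part before date $n$ belongs to $W_{<n}$, so its remaining part belongs to $V+W_{<n}$. Restriction to $[n,2n)$ therefore defines a linear map $(V\cap W)_{2n}\to Q_n$.

If $\xi$ is in the kernel of this map, some $\zeta\in V$ vanishes before $n$ and agrees with $\xi$ on $[n,2n)$. The sequence $\xi-\zeta$ then shows that the restriction of $\xi$ to $[0,n)$ lies in $V_n^0$. Consequently $V_n^0$ contains a subspace of $(V\cap W)_n$ of codimension at most $\dim Q_n$.

The same applies to each $W^{(i)}$. For fixed $j$, repeated use of Lemma 2(ii) gives

$$\dim V_n^0\ge\mathbb E\dim\sum_{i\le j}(V\cap W^{(i)})_n-j\,\mathbb E\dim Q_n=n\,d\Big(\bigvee_{i\le j}(V\cap W^{(i)})\Big)-o(n).$$

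By (A.4) the coefficient of $n$ tends to $p$ as $j\to\infty$. This proves (A.5).

*Step 4: rationality.* Write $V=\{(a,\Phi a)\}$ as in Lemma 2(iii). Then $V_n^0$ is isomorphic to the kernel of the block matrix

$$(\Phi_{t-s})_{n\le t<2n,\ 0\le s<n},$$

which has $pn$ columns. By (A.5) this matrix has rank $o(n)$.

For each entry $g$ of $\Phi$ it contains, up to the order of the columns, the Hankel matrix $(g_{i+j+1})_{0\le i,j<n}$. That matrix is therefore singular for all large $n$. By Kronecker's theorem $g$ is rational. Clearing denominators gives a polynomial basis of $V$. □

*Proof of the theorem.* Let $V=P\mathbb K^p$ be any rational space. Then $\kappa(P)=p-d(R\cap V)$, and $D(P)=d(V\cap W)$ by Lemma 3. Applying (A.2) to $R\cap V$ and $V\cap W$, whose join lies in $V$, gives

$$D(\psi)\ge d(R\cap V\cap W)\ge d(R\cap V)+d(V\cap W)-p=D(P)-\kappa(P).$$

For the space $V$ of Lemma 4, (A.2) and (A.3) give

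$$D(\psi)=d(R_0\cap W)=d(R_0)+d(V\cap W)-p\le D(P)-\kappa(P),$$

because $R_0\subset R\cap V$. □

### A.3. Proof of Theorem 3.2

*Proof.* For $V=P\mathbb K^p$ we have $\ell_0(V\cap W)\le p\Delta_0$. So $D(P)\le\varepsilon p$, and by (3.1) the expression (3.2) is an upper bound.

If $P$ has degree $s$, then $u_0$ enters the moving average only at dates $0,\dots,s$. Hence

$$D(P)\ge p\,\mathbb P(\Delta_0=\dots=\Delta_s=1). \tag{A.6}$$

Take the stationary Markov chain that moves from 0 to 1 with probability $\theta\varepsilon$, and from 1 to 0 with probability $\theta(1-\varepsilon)$, where $0<\theta<1$. It satisfies Assumption 2 with rate $\varepsilon$. As $\theta\to0$, the right side of (A.6) tends to $\varepsilon p$.

Apply this to a maximizer of (3.2), which exists because the pairs $(p,\kappa(P))$ form a finite set. By (3.1) the supremum equals (3.2), and the remaining claims follow. □

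### A.4. Proof of Theorem 4.1

*Proof.* (a) If $\kappa(P)=0$ for a nonzero vector of degree $s$, then $\varepsilon^*=0$. For independent dates, (3.1) and (A.6) give $D(\psi)\ge\varepsilon^{s+1}$.

Otherwise $\kappa(P)\ge1$ for every nonempty $P$. Also $p\le q+\kappa(P)$, so

$$\frac{\kappa(P)}p\ge\frac{\kappa(P)}{q+\kappa(P)}\ge\frac1{q+1}.$$

The choice $P=I_r$ gives the upper bound.

(b) Here $\kappa(P)=p-1$ if $\psi\in P\mathbb K^p$, and $\kappa(P)=p$ otherwise. If $\psi=Pa$, the entries of $\psi$ lie in the span of the $p$ entries of $a$ over the rational functions, so $p\ge n$. Expressing the entries in a basis of their span, and clearing denominators, attains $p=n$.

(c) If $p=r-q$, the Laplace expansion of $\det[\psi\ P]$ is a nontrivial polynomial combination of the minors of $\psi$, so it is nonzero. Adding or deleting columns shows that $\kappa(P)=\min(p,r-q)$ for all $P$. Thus $\varepsilon^*=1-q/r$.

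The function $\varepsilon p-\min(p,r-q)$ is convex in $p$, so (3.2) equals $\{q-r(1-\varepsilon)\}_+$. The empty matrix and $P=I_r$, for which $D(P)=\varepsilon r$, give the matching lower bound in (3.1). □

### A.5. Proof of Theorem 5.1

For a set $I$ of dates, let $\mathbb R^I\subset\mathbb R^{rT}$ be the space of sequences supported on $I$. It has dimension $r|I|$. Define $X_I:\mathbb R^{qT}\times\mathbb R^I\to\mathbb R^{rT}$ by

$$X_I(a,\zeta)_t=\sum_{s=0}^t\psi_{t-s}a_s+\zeta_t .$$

Let $\nu(I,\tau)$ be the number of eigenvalues of $X_I'X_I$ below $\tau^2$. By the min-max principle it is nondecreasing in $I$.

**Lemma 5.** *If $D(\psi)=0$, then $\lim_{\tau\to0}\limsup_{T\to\infty}\mathbb E\,\nu(M,\tau)/T=0$.*

*Proof.* Given $\theta>0$, choose $n$ such that the projection of $(u_0,f_0)$ on the $f_s$ with $s\in S$ and $|s|\le n$ has mean square error at most $\theta$. Its coefficients depend only on $\Delta_{-n},\dots,\Delta_n$, so they are bounded.

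Define an approximate left inverse $\Lambda$ of $X_M$ as follows. For $n\le t<T-n$, apply the shifted interpolator to the clean entries of $X_M(a,\zeta)$. Its first component estimates $a_t$. If $t\in M$, subtract its second component from $X_M(a,\zeta)_t$ to estimate $\zeta_t$. Use zero at the other dates.

Then $\|\Lambda\|_F^2\le C_\theta T$. At the interior dates the rows of $\Lambda X_M-I$ are, up to sign, the coefficients of the interpolation errors with the shocks before date 0 deleted. Hence

$$\mathbb E\|\Lambda X_M-I\|_F^2\le\theta T+2n(q+r).$$

Sum the inequality $1\le2\|(\Lambda X_M-I)w\|^2+2\|\Lambda X_Mw\|^2$ over the orthonormal eigenvectors counted by $\nu$. Their images under $X_M$ are orthogonal and shorter than $\tau$, so

$$\nu(M,\tau)\le2\|\Lambda X_M-I\|_F^2+2\tau^2\|\Lambda\|_F^2 .$$

Let $T\to\infty$, then $\tau\to0$, then $\theta\to0$. □

*Proof of the theorem. Step 1: a likely event.* Let $g_t=\sum\psi_{t-s}u_s$, where $s\le t$ runs over the block containing $t$. Then $\mathbb E\|f-g\|^2=b_mT$ and $\mathbb E\|g\|^2=O(T)$. By (5.1) and Markov's inequality, $M$ is feasible with probability tending to one.

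Fix $\alpha,\theta>0$ and an integer $h\ge1/\beta$. Split the dates independently and uniformly at random into classes $C_1,\dots,C_h$. By subcriticality, Lemma 5 applies to each pattern $M\cup C_j$. Put

$$\delta=\frac{\alpha}{12h},\qquad\gamma=\frac{\alpha}{4h},\qquad M_1=\{t\in M:\|c_t\|>b\},\qquad M_0=M\setminus M_1 .$$

We can choose $\tau$ and $b$ so that, for large $T$, all the following hold with probability at least $1-\theta$:

$$|\hat M|\le|M|,\qquad\|e\|\le\rho\sqrt T,\qquad\sum_{t=0}^{T-1}\|u_t\|^2\le2qT,$$

$$|M_1|\le\delta T,\qquad\max_j\nu(M\cup C_j,\tau)\le\delta T .$$

Assume that they hold and that $|\hat M\triangle M|>\alpha T$. We show that this has vanishing probability.

*Step 2: discretization.* By the volume bound, the orthogonal projections of rank $qm$ in $\mathbb R^{rm}$ have a $\rho^2$-net in operator norm with at most $(3/\rho^2)^{r^2m^2}$ elements. The sequence $g$ that makes $\hat M$ feasible has norm at most $\sqrt T/\rho$. It is therefore within $\rho\sqrt T$ of $L^{T/m}$ for some subspace $L$ from the net.

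Put $I=\hat M\cup M_1$ and $F=L^{T/m}+\mathbb R^I$, and let $\Pi$ project on $F^\perp$. Let $f^-$ be the contribution to $f$ of the shocks before date 0, and let $w=(u_0,\dots,u_{T-1},c_{M_0})$. Then

$$\|\Pi(f^-+X_{M_0}w)\|\le3\rho\sqrt T,\qquad\|w\|^2\le(2q+b^2)T. \tag{A.7}$$

*Step 3: $\Pi X_{M_0}$ has at least $\gamma T$ singular values not smaller than $\tau$.* Some class meets $\hat M\setminus M$ in a set $J$ with $|J|\ge|\hat M\setminus M|/h$. Since $|\hat M|\le|M|$,

$$|J|+|M|-|\hat M|\ge\frac{|M\setminus\hat M|}h\ge\frac{\alpha T}{2h}.$$

As $\nu(M_0\cup J,\tau)\le\delta T$, we have $\|X_{M_0\cup J}v\|\ge\tau\|v\|$ on a subspace of dimension at least

$$qT+r(|M|+|J|)-(r+1)\delta T .$$

On the other hand, $\dim F\le qT+r|\hat M|+r\delta T$. So the vectors $v$ of that subspace whose images are orthogonal to $F$ form a space of dimension at least

$$\frac{r\alpha T}{2h}-(2r+1)\delta T\ge\gamma T .$$

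For such a $v$, let $v_0$ be obtained by deleting the coordinates in $\mathbb R^J$. Since $\mathbb R^J\subset F$,

$$\|\Pi X_{M_0}v_0\|=\|X_{M_0\cup J}v\|\ge\tau\|v\|\ge\tau\|v_0\| .$$

In particular $v\mapsto v_0$ is injective, and the claim follows.

*Step 4: union bound.* Fix a nonrandom triple $(M_0,I,L)$ with the property of Step 3, and condition on the shocks before date 0. By Assumption 3, $w$ has a density bounded by $\max(1,C_0)^T$. Its dimension is at most $(q+r)T$.

In the basis of right singular vectors of $\Pi X_{M_0}$, (A.7) confines $\lceil\gamma T\rceil$ coordinates of $w$ to a ball of radius $3\rho\sqrt T/\tau$. It confines the others to a ball of radius $\sqrt{(2q+b^2)T}$. A ball of radius $s\sqrt T$ in $\mathbb R^j$ has volume at most $s^je^{\pi T}$, because $\int e^{-\pi\|w\|^2}dw=1$. So, once $3\rho<\tau$, the probability of (A.7) is at most $C^T\rho^{\gamma T}$, with $C$ independent of $T$ and of the triple.

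Summing over the triples gives at most

$$4^T(3/\rho^2)^{r^2m^2}C^T\rho^{\gamma T}.$$

This tends to zero because $m^2=o(T)$ and $\rho\to0$. Thus $\limsup\mathbb P(|\hat M\triangle M|>\alpha T)\le\theta$, and $\theta$ was arbitrary. □

### A.6. Proof of Theorem 5.2

*Proof.* (a) Fix $k$, and let $\Gamma_k$ be the autocovariance function of $[f_t]_k$. Clipping is bounded and Lipschitz. By Theorem 5.1 and Assumption 4, replacing $(x,\hat\Delta)$ by $(f,\Delta)$ changes the sums and counts in Step 2 of the procedure by $o_P(T)$.

The pair $(u,\Delta)$ is ergodic, being the product of an independent sequence and an ergodic one. Hence $\hat\Gamma(h)\to\Gamma_k(h)$ in probability. The limits of the matrices inverted in Step 3 are positive definite, and only $o_P(T)$ windows contain a misclassified date. Since $\hat f_t$ is bounded, the average risk converges to the risk at date 0 of the same rule computed from $\Gamma_k$, $\Delta$ and $[f]_k$.

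Given $\Delta$, the coefficient matrix $\Lambda$ of that rule minimizes

$$\mathbb E\big(\|[f_0]_k-\Lambda[f_O]_k\|^2\mid\Delta\big)+\|\Lambda\|_F^2/k. \tag{A.8}$$

The final clipping cannot increase the distance from $[f_0]_k$.

Since $D(\psi)=0$, for each $\theta>0$ some interpolator of $f_0$ with a fixed window and bounded coefficients has mean square error at most $\theta$. Insert it in (A.8) and let $k\to\infty$. Because $[f_t]_k\to f_t$ in mean square, the limiting risk is at most $\theta$. The claim for the sizes follows from

$$(x_t-\hat f_t)-c_t\Delta_t=f_t-\hat f_t+e_t .$$

(b) Take $c_t=\zeta_t-f_t$, where the $\zeta_t$ are independent standard normal vectors, independent of $(u,\Delta)$. Assumption 3 holds, and $x_t=\zeta_t$ at the contaminated dates. At each date, every estimator therefore has risk at least

$$\mathbb E\|f_0-\mathbb E(f_0\mid\Delta;\ f_t,\,t\in S)\|^2 .$$

If this were zero, stationarity would put every $f_{it}$ in the space $H$ of Lemma 3, almost surely. By that lemma applied with no outliers, the closed span of all the $f_{it}$ contains all the shocks. We would then have $D(\psi)=0$, contrary to the hypothesis. □

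## References

(1) Anderson, B. D. O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE J. Control Meas. Syst. Integr.* **1** 284–292.

(2) Arveson, W. B. (1967). Analyticity in operator algebras. *Amer. J. Math.* **89** 578–642.

(3) Baragona, R. and Battaglia, F. (2007). Outliers in dynamic factor models. *Electron. J. Statist.* **1** 392–432.

(4) Bertolini, S., Florit-Simon, E., Liehr, L. and Taylor, M. A. (2026). Universal completeness of exponentials. arXiv:2609.20805.

(5) Bonin, J. E. and de Mier, A. (2008). The lattice of cyclic flats of a matroid. *Ann. Comb.* **12** 155–170.

(6) Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: factor model estimation without moment constraints. arXiv:2611.10358.

(7) Chen, S., Koehler, F., Moitra, A. and Yau, M. (2021). Kalman filtering with adversarial corruptions. arXiv:2111.06395.

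(8) Elek, G. (2003). The rank of finitely generated modules over group algebras. *Proc. Amer. Math. Soc.* **131** 3477–3485.

(9) Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Rev. Econ. Statist.* **82** 540–554.

(10) Parzen, E. (1963). On spectral analysis with missing observations and amplitude modulation. *Sankhyā A* **25** 383–392.

(11) Rozanov, Yu. A. (1967). *Stationary Random Processes*. Holden-Day, San Francisco.

(12) Salem, R. (1963). *Algebraic Numbers and Fourier Analysis*. Heath, Boston.

(13) Stotz, D., Riegler, E., Agustsson, E. and Bölcskei, H. (2017). Almost lossless analog signal separation and probabilistic uncertainty relations. *IEEE Trans. Inform. Theory* **63** 5445–5460.

(14) Sukhavasi, R. T. and Hassibi, B. (2011). Anytime reliable codes for stabilizing plants over erasure channels. arXiv:1103.4438.

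(15) Tomás, V., Rosenthal, J. and Smarandache, R. (2012). Decoding of convolutional codes over the erasure channel. *IEEE Trans. Inform. Theory* **58** 90–108.

(16) Trucíos, C., Mazzeu, J. H. G., Hotta, L. K., Valls Pereira, P. L. and Hallin, M. (2021). Robustness and the general dynamic factor model with infinite-dimensional space: identification, estimation, and forecasting. *Int. J. Forecast.* **37** 1520–1534.

(17) Wu, Y. and Verdú, S. (2010). Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* **56** 3721–3748.

(18) Zhang, S. and Wang, M. (2019). Correction of corrupted columns through fast robust Hankel matrix completion. *IEEE Trans. Signal Process.* **67** 2580–2594.
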